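# Minimax Rates and Exact Persistence Conditions for Sparse Additive CCA over Bounded Kernel Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse additive canonical correlation analysis (CCA) looks for additive functions of two high-dimensional random vectors that have large covariance. Balakrishnan, Puniyani and Lafferty (2012) proved that the empirical maximizer is persistent when $p_1p_2\le e^{n^\xi}$ with $\xi<1$ and the $\ell_1$ budgets satisfy $C_fC_g=o(n^{(1-\xi)/2})$. We determine, up to constants, the minimax excess covariance over all distributions. It is a function of the sample size, the dimensions, the budgets, and bounds (at least one) on the variances of the two additive functions. The components lie in a fixed ball of a reproducing kernel Hilbert space with bounded kernel, and the lower bound needs one component that takes both values $\pm1$. The rate gives a necessary and sufficient condition for persistence. For variances at most one, equal dimensions $p$ and equal budgets $1\le C\le\sqrt p$, the condition is $C^2\log(eC)\log(ep/C^2)=o(n)$, which nearly squares the earlier range of $C$. For unequal views, the extra logarithm multiplies only the smaller of the two complexities. As in the earlier work, the upper bounds concern global maximizers.

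## 1. Introduction

Canonical correlation analysis (Hotelling, 1936) summarizes the dependence between $X\in\mathbb R^{p_1}$ and $Y\in\mathbb R^{p_2}$ by a pair of highly correlated scores. From $n$ independent copies of $(X,Y)$, its nonparametric form computes

$$\max_{f,g}\ \frac1n\sum_{i=1}^n f(X_i)g(Y_i)\quad\text{s.t.}\quad \frac1n\sum_{i=1}^n f^2(X_i)\le1,\quad \frac1n\sum_{i=1}^n g^2(Y_i)\le1. \tag{1}$$

In high dimensions the functions must be restricted. Balakrishnan et al. (2012) take $f$ and $g$ to be additive, with smooth components whose coefficients have $\ell_1$ norms at most $C_f$ and $C_g$. Their main result, Theorem 5.4, establishes persistence in the sense of Greenshtein & Ritov (2004): the population covariance of the empirical maximizer approaches the best in the class. It requires $p_1p_2\le e^{n^\xi}$ for some $\xi<1$, and $C_fC_g=o(n^{(1-\xi)/2})$.

That condition makes no use of the variances of $f$ and $g$, although normalizing them is the point of (1). It also comes without a converse. In this paper we include the variances as parameters and find the minimax rate. When they are unrestricted, we recover the earlier theorem and show that it is sharp for $\log(p_1p_2)\asymp n^\xi$, $0<\xi<1$. When they are bounded, with $\log p_1\asymp\log p_2\asymp n^\xi$ and $C_f=C_g=C$, the range of persistence grows from

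$$C=o\big(n^{(1-\xi)/4}\big)\qquad\text{to}\qquad C=o\big(n^{(1-\xi)/2}/\sqrt{\log n}\big).$$

Under a mild condition on the component class, no estimator with values in the class does better uniformly over distributions.

Bartlett et al. (2012) obtained a similar squaring, up to logarithms, for linear regression. Sharp results are known for linear sparse CCA with Gaussian data (Gao et al., 2015). Our scores are bounded but need not be sub-Gaussian on the scale of their standard deviations, so the closest tools come from restricted isometry theory. Building on Haviv & Regev (2016), Brugiapaglia et al. (2021) control empirical second moments to accuracy $\delta$ over an $\ell_1$ ball of radius $C$ in $p$ bounded features, when $n\gtrsim\delta^{-2}C^2\log^2(C/\delta)\log p$. Burstein et al. (2026a) save a logarithm for Fourier and Hadamard matrices, with a fifth-power dependence on the accuracy. Błasiok et al. (2019) show that subsampled Hadamard matrices need one logarithm of the sparsity.

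These restricted isometry results concern the empirical second moment of a single class. They do not say what an arbitrary CCA estimator can achieve, and polarizing them puts a logarithm on the larger of the two classes. We prove a bound for products in which the larger class pays no such logarithm, together with a matching lower bound for all estimators.

Section 2 defines the classes and estimators. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the supplementary material that follows the references.

## 2. Sparse additive CCA with a variance bound

Let $H$ be a separable reproducing kernel Hilbert space (RKHS) of univariate functions, with a measurable kernel satisfying $K(x,x)\le1$. Fix $M\ge1$ and a nonempty class $\mathcal C\subset\{h\in H:\|h\|_H\le M\}$. This covers both the kernel and the functional settings of Balakrishnan et al. (2012). Indeed, a uniformly bounded second order Sobolev class on a compact interval lies in a ball of $W_2^2$, which is an RKHS with bounded kernel. The notation $\lesssim$ hides constants that depend only on $M$.

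Define

$$\mathcal B_f=\Big\{\sum_{j=1}^{p_1}\mu_jf_j(x_j):\ f_j\in\mathcal C,\ \|\mu\|_1\le C_f,\ \|\mu\|_2\le1\Big\}.$$

Let $\mathcal F$ consist of the members of $\mathcal B_f$ for which

$$\mathbb Ef_j(X_j)=0\ \text{ and }\ \mathbb Ef_j^2(X_j)=1\ \text{ whenever }\mu_j\ne0,\qquad \mathbb Ef^2(X)\le\sigma_f^2 .$$

Define $\mathcal B_g$ and $\mathcal G$ in the same way. Throughout we assume

$$1\le\sigma_f\le C_f\le\sqrt{p_1},\qquad 1\le\sigma_g\le C_g\le\sqrt{p_2}. \tag{2}$$

The upper limits lose nothing, since beyond them a constraint is inactive.

For $\sigma_f=C_f$ the variance bound holds automatically, and $\mathcal F$ is the functional class in Theorem 5.4 of Balakrishnan et al. Their kernel class has one more constraint and is a subclass. Their classes with a budget below one lie in rescalings of the class with budget one. The choice $\sigma_f=\sigma_g=1$ is the population form of the normalization in (1).

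The rates depend on

$$a=\frac{C_f}{\sigma_f},\qquad b=\frac{C_g}{\sigma_g},\qquad A=a^2\log\frac{ep_1}{C_f^2},\qquad B=b^2\log\frac{ep_2}{C_g^2},$$

through

$$\Gamma=\max(A,B)+\min(A,B)\log\big(e\min(a,b)\big),\qquad \Gamma^+=A\log(ea)+B\log(eb).$$

Note that $\Gamma\le\Gamma^+$.

Write $P$ for the law of $(X,Y)$ and $P_n$ for the empirical measure. For a pair $(f,g)$ put

$$\Pi=\frac{f(X)g(Y)}{\sigma_f\sigma_g},\qquad \Omega=\frac{f^2(X)}{\sigma_f^2}+\frac{g^2(Y)}{\sigma_g^2}.$$

The *empirical maximizer* maximizes $P_n\Pi$ over $\mathcal F\times\mathcal G$. This is the estimator of the earlier theorem. The *penalized maximizer* maximizes $P_n\Pi-\sqrt{\Gamma/n}\,P_n\Omega$. If a maximum is not attained, a sufficiently close approximate maximizer serves equally well. The excess covariance is

$$\mathcal E(\hat f,\hat g)=\sup_{f\in\mathcal F,\,g\in\mathcal G}\operatorname{cov}(f,g)-\operatorname{cov}(\hat f,\hat g).$$

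## 3. Main theoretical results

The upper bounds rest on a deviation inequality that holds with no assumption on $P$.

**Lemma 3.1 (Uniform bound for products)** *For every $P$ and every $t>0$,*

$$\mathbb E\sup_{f\in\mathcal B_f,\,g\in\mathcal B_g}\Big[|(P_n-P)\Pi|-t(P_n+P)\Omega\Big]\lesssim t+\frac{\Gamma}{nt}.$$

The proof splits each product by magnitude and describes the relevant sample points by a short code. The code comes from one run of mirror descent over decreasing thresholds, with a single potential paying for all corrections. This device appears in Burstein et al. (2026a,b), and we claim no novelty for the special case $g=f$. The splitting is in the spirit of the chopping maps used by Bednorz & Latała (2014). The additional step, Lemma A.1, linearizes each piece as soon as the code identifies it. This is what removes the logarithm from $\max(A,B)$.

For the lower bound we use the following condition.

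**(H)** Some $h\in\mathcal C$ has $h(x_+)=1$ and $h(x_-)=-1$ at two points $x_\pm$.

It holds for Sobolev balls and Gaussian RKHS balls of large enough constant radius. A *procedure* is any rule, possibly randomized, that returns a pair in $\mathcal F\times\mathcal G$. It may use the sample and the marginal laws of $X$ and $Y$.

**Theorem 3.2 (Minimax rate)** *Assume (2), and let $r_n=\sigma_f\sigma_g\min\{1,\sqrt{\Gamma/n}\}$.*

1. *For every $P$, the penalized maximizer has $\mathbb E\,\mathcal E\lesssim r_n$.*
2. *For every $P$, the empirical maximizer has $\mathbb E\,\mathcal E\lesssim r_n$ if $n\ge\Gamma^+$. For all $n$, it has $\mathbb E\,\mathcal E\lesssim\sigma_f\sigma_g\min\{1,\sqrt{\Gamma^+/n}\}$.*
3. *Under (H), for every procedure there is a $P$ with $\mathbb P(\mathcal E\ge c\,r_n)\ge c$, where $c>0$ is an absolute constant.*

*Parts 1 and 2 also hold when the estimator and $\mathcal E$ are defined over any fixed nonempty subclasses of $\mathcal F$ and $\mathcal G$.*

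Now fix $\mathcal C$ and let the parameters in (2) vary with $n$. Call a procedure *uniformly persistent* if $\sup_P\mathbb P(\mathcal E>\eta)\to0$ for every $\eta>0$.

**Theorem 3.3 (Persistence)** *Under (2) and (H), a uniformly persistent procedure exists if and only if*

$$\sigma_f^2\sigma_g^2\,\Gamma=o(n).$$

*Even without (H), this condition makes the penalized maximizer uniformly persistent. The empirical maximizer is uniformly persistent if $\sigma_f^2\sigma_g^2\Gamma^+=o(n)$.*

Three cases show what the condition means.

*Unrestricted variances.* If $\sigma_f=C_f$ and $\sigma_g=C_g$, then $\Gamma=\Gamma^+$ and the condition is

$$C_f^2C_g^2\log\frac{e\,p_1p_2}{C_f^2C_g^2}=o(n).$$

This contains the theorem of Balakrishnan et al. It is equivalent to their condition when $\log(p_1p_2)\asymp n^\xi$ with $0<\xi<1$.

*Bounded variances and equal views.* If $\sigma_f,\sigma_g$ are bounded, $C_f=C_g=C$ and $p_1=p_2=p$, then $\Gamma\asymp\Gamma^+$ and the condition is

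$$C^2\log(eC)\log(ep/C^2)=o(n).$$

The empirical maximizer is optimal here. The upper bound applies to the original classes and estimator, unchanged, whenever their variances happen to be bounded. For example, if the coordinates within each view are pairwise independent, then $\mathbb Ef^2=\|\mu\|_2^2\le1$.

*Bounded variances and one bounded budget.* If $\sigma_f$, $\sigma_g$ and $C_g$ are bounded, then $\Gamma\asymp A+B$. There is no extra logarithm, however large $C_f$ is.

Lemma 3.1 also covers normalization by sample variances, as in (1).

**Corollary 3.4 (Sample normalization)** *Take $\sigma_f=\sigma_g=1$ in (2). Let $\mathcal F_0\subset\mathcal B_f$ and $\mathcal G_0\subset\mathcal B_g$ be fixed nonempty classes of centered functions, closed under multiplication by numbers in $[0,1]$. Let $\rho^*$ be the supremum of the covariance over their members of variance at most one. If $(\tilde f,\tilde g)$ solves (1) over $\mathcal F_0\times\mathcal G_0$, then*

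$$\mathbb E\left[\rho^*-\frac{\operatorname{cov}(\tilde f,\tilde g)}{(1\vee\|\tilde f\|_{L_2(P)})(1\vee\|\tilde g\|_{L_2(P)})}\right]\lesssim\sqrt{\Gamma^+/n}.$$

## 4. Discussion

The extra logarithm has a statistical cause. A score of unit variance can be concentrated on an event of probability about $1/C^2$, and the dependence between the views can be confined to that event. Every estimator must then locate the event. Both scores have to be concentrated for this to matter, which is why the logarithm involves $\min(a,b)$.

Several questions remain. The upper bounds concern global maximizers of nonconvex problems, and we give no efficient algorithm. We have not shown that the penalty can be dropped for $\Gamma\le n<\Gamma^+$, or that $\Gamma$ can replace $\Gamma^+$ when the variances are unknown. The lower bound is a worst case over distributions for the full classes $\mathcal F$ and $\mathcal G$. Smaller classes, such as the kernel class with an active smoothness penalty, and smaller families of distributions may admit faster rates.

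## References

Balakrishnan, S., Puniyani, K., and Lafferty, J. Sparse additive functional and kernel CCA. *ICML*, 2012. arXiv:1206.4669.

Bartlett, P. L., Mendelson, S., and Neeman, J. $\ell_1$-regularized linear regression: persistence and oracle inequalities. *Probab. Theory Related Fields*, 154, 2012.

Bednorz, W. and Latała, R. On the boundedness of Bernoulli processes. *Ann. of Math.*, 180, 2014.

Błasiok, J., Lopatto, P., Luh, K., Marcinek, J., and Rao, S. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *FOCS*, 2019.

Bobkov, S. G. and Götze, F. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 163, 1999.

Brugiapaglia, S., Dirksen, S., Jung, H. C., and Rauhut, H. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.*, 53, 2021.

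Burstein, W., Iosevich, A., and Krause, B. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026a.

Burstein, W., Iosevich, A., and Krause, B. A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025, 2026b.

Gao, C., Ma, Z., Ren, Z., and Zhou, H. H. Minimax estimation in sparse canonical correlation analysis. *Ann. Statist.*, 43, 2015.

Greenshtein, E. and Ritov, Y. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 10, 2004.

Haviv, I. and Regev, O. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.

Hotelling, H. Relations between two sets of variates. *Biometrika*, 28, 1936.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

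Vitale, R. A. The Wills functional and Gaussian processes. *Ann. Probab.*, 24, 1996.

Vitale, R. A. Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.*, 128, 2000.

# Supplementary material

## A. A Gaussian bound for products

In this section all constants are absolute, and $\gamma$ denotes a standard Gaussian vector. We use two known facts. In both, $z$ ranges over a finite set and $\phi$ is any real function on it.

**(G1)** If $U$ and $V$ are centered Gaussian processes with $\mathbb E(U_z-U_{z'})^2\le\mathbb E(V_z-V_{z'})^2$ for all $z,z'$, then $\mathbb E\max(\phi+U)\le\mathbb E\max(\phi+V)$. This is the Sudakov–Fernique inequality with a drift (Vitale, 2000).

**(G2)** For vectors $x(z)$ and $\beta>0$,

$$\frac1\beta\log\mathbb E\exp\Big(\beta\max_z\big[\phi(z)+\langle\gamma,x(z)\rangle-\tfrac\beta2\|x(z)\|_2^2\big]\Big)\le\mathbb E\max_z\big[\phi(z)+\langle\gamma,x(z)\rangle\big].$$

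For $\phi=0$ this is due to Vitale (1996). In general, use the dual form of Talagrand's transport inequality (Bobkov & Götze, 1999): for Lipschitz $\psi$,

$$\mathbb E\exp\inf_y\big[\psi(y)+\tfrac12\|\gamma-y\|_2^2\big]\le\exp\mathbb E\psi(\gamma).$$

Take $\psi(y)=\beta\max_z[\phi(z)+\langle y,x(z)\rangle]$ and use $\inf\max\ge\max\inf$.

Say that $Z\subset\mathbb R^N$ has a *potential of size $D$* if some Lipschitz $C^2$ function $\Phi$ satisfies

$$\Phi(0)=0,\qquad \partial_c^2\Phi\le1\ \text{ for each coordinate }c,\qquad \langle y,z\rangle\le\Phi(y)+D\ \text{ for all }y\in\mathbb R^N,\ z\in Z.$$

Then $\theta Z$ has the potential $\theta^2\Phi(\cdot/\theta)$, of size $\theta^2D$. Sizes add under Cartesian products.

### A.1. Chaining with marked items

Let $Z\subset(\mathbb R^2)^n$ be finite, with a potential $\Phi$ of size $D$. Consider finitely many *items* $\iota$. Each has an index $i(\iota)\le n$, a weight $w_\iota$, and a function $x_\iota$ on $Z$ with

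$$|x_\iota(z)-x_\iota(z')|\le w_\iota\|z_{i(\iota)}-z'_{i(\iota)}\|_2 .$$

Suppose each $z$ is assigned a sequence of $T$ messages. The first $k$ messages determine a length $\ell_k(z)$ and a set $J_k(z)$ of *marked* items. We require two properties.

- The sets satisfy $\emptyset=J_0\subset J_1(z)\subset\dots\subset J_T(z)$, and $x_\iota(z)=0$ for $\iota\notin J_T(z)$.
- Given the first $k-1$ messages, the sum of $e^{-\ell_k}$ over the possible $k$th messages is at most one.

Put $R_k(z)=\sum_{\iota\notin J_{k-1}(z)}x_\iota(z)^2$. For positive $\lambda,\beta_1,\dots,\beta_T$, define

$$\operatorname{cost}_k(z)=\frac1\lambda\sum_{\iota\in J_T(z)\setminus J_k(z)}w_\iota^2+\sum_{j>k}\Big(\frac{\ell_j(z)}{\beta_j}+\frac{\beta_j}2R_j(z)\Big).$$

**Lemma A.1** *Under these assumptions,* $\ \mathbb E\max_{z\in Z}\big[\sum_\iota\gamma_\iota x_\iota(z)-\operatorname{cost}_0(z)\big]\le\lambda D$.

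*Proof.* A cell $Q$ of depth $k$ is a nonempty set consisting of all points with a given sequence of first $k$ messages. Put

$$V_Q(y)=\mathbb E\max_{z\in Q}\Big[\lambda\langle y,z\rangle+\sum_{\iota\notin J_k}\gamma_\iota x_\iota(z)-\operatorname{cost}_k(z)\Big].$$

We show by backward induction that $V_Q(y)\le\lambda(\Phi(y)+D)$ for all $y$. The lemma is the case $k=0$, $y=0$. At depth $T$ the claim follows from the definition of a potential.

Let $Q$ have depth $k-1$, and write $\beta=\beta_k$. For a cell $Q'\subset Q$ of depth $k$, put $W=\sum_{\iota\in J_k\setminus J_{k-1}}w_\iota^2$ and

$$U_{Q'}=\max_{z\in Q'}\Big[\lambda\langle y,z\rangle+\sum_{\iota\notin J_{k-1}}\gamma_\iota x_\iota(z)-\operatorname{cost}_k(z)-\frac\beta2R_k(z)\Big]-\frac W\lambda .$$

Apply (G2). Then use (G1) to replace $\gamma_\iota x_\iota(z)$, for each $\iota\in J_k\setminus J_{k-1}$, by $w_\iota\langle\gamma'_\iota,z_{i(\iota)}\rangle$, where the $\gamma'_\iota$ are new independent standard Gaussian vectors in $\mathbb R^2$. The replaced terms sum to $\langle\zeta,z\rangle$ for a vector $\zeta$ with independent centered coordinates of total variance $2W$. Hence

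$$\frac1\beta\log\mathbb Ee^{\beta U_{Q'}}\le\mathbb EV_{Q'}(y+\zeta/\lambda)-\frac W\lambda\le\lambda\big(\mathbb E\Phi(y+\zeta/\lambda)+D\big)-\frac W\lambda\le\lambda(\Phi(y)+D).$$

The last step is Taylor's inequality, applied one coordinate at a time. Finally,

$$V_Q(y)=\mathbb E\max_{Q'}\Big[U_{Q'}-\frac{\ell_k(Q')}\beta\Big]\le\frac1\beta\log\sum_{Q'}e^{-\ell_k(Q')}\,\mathbb Ee^{\beta U_{Q'}}\le\lambda(\Phi(y)+D).\qquad\square$$

### A.2. The product process

For $z_i=(u_i,v_i)$, write $\overline z_i=\max(|u_i|,|v_i|)$ and $\underline z_i=\min(|u_i|,|v_i|)$.

**Proposition A.2** *Let $D,m\ge1$ and $\Lambda=\log(em)$. Suppose the finite set $Z\subset(\mathbb R^2)^n$ has a potential of size $D$, and that $\overline z_i^2\le D$ and $\underline z_i\le m$ for all $z\in Z$ and all $i$. There is an absolute constant $\kappa$ such that, for every $\lambda>0$,*

$$\mathbb E\max_{z\in Z}\Big[\sum_i\gamma_iu_iv_i-\frac\kappa\lambda\sum_i\big(1+\overline z_i^2+\Lambda\underline z_i^2\big)\Big]\le\kappa\lambda D .$$

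*Proof.* **Step 1: the items.** Let $L\ge1$ be the least integer with $2^L\ge\sqrt D$, so that $4^L\le4D$. For $1\le l\le L$, let $\chi_l$ be the piecewise linear hat function with value one at $2^l$ and support $[2^{l-1},2^{l+1}]$. Let $\chi_0$ equal one on $[0,1]$, decrease linearly on $[1,2]$, and vanish afterwards. These functions sum to one on $[0,2^L]$.

The items are the pairs $(i,l)$ with $0\le l\le L$, and

$$x_{il}(z)=2u_iv_i\,\chi_l(\overline z_i).$$

As a function of $z_i$, this is continuous and piecewise smooth, with gradient of norm at most $2(2\sqrt2+4)2^l$. So we may take $w_{il}=16\cdot2^l$.

In the identity $u_iv_i-u_i'v_i'=\frac12\sum_l(x_{il}(z)-x_{il}(z'))$, at most four terms are nonzero. By Cauchy–Schwarz and (G1), it suffices to prove the bound with $\sum_{i,l}\gamma_{il}x_{il}(z)$ in place of $\sum_i\gamma_iu_iv_i$.

**Step 2: the messages.** We make sweeps $s=0,1,\dots,S$. Each sweep has stages $l=L,L-1,\dots,1$, in this order, and each stage produces one message. Put

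$$t_l=2^{l-3},\qquad \eta_{sl}=(em)^{-4}8^{-l}4^{-s},$$

and take $S$ so large that $2n\eta_{Sl}<1$ for all $l$. For every $(s,l,j)$, draw an infinite list of independent uniform elements of the $2n$ coordinates. The lists are independent of each other and of $\gamma$, and are shared by all $z$.

Fix $z$. We keep a vector $y$, which starts at zero and is never reset. In stage $(s,l)$, call a coordinate $c$ *wrong* if $|z_c-\partial_c\Phi(y)|>t_l$. While more than $2n\eta_{sl}$ coordinates are wrong, make a correction. For the $j$th correction of the stage, find the first wrong coordinate $c$ in list $(s,l,j)$, say at position $G_j$. Then add $t_l\operatorname{sign}(z_c-\partial_c\Phi(y))$ to $y_c$.

The quantity $\Phi(y)-\langle y,z\rangle+D$ starts at $D$ and is nonnegative. Since $\partial_c^2\Phi\le1$, each correction lowers it by at least $t_l^2/2$. So all stages terminate, and the numbers $N_{sl}$ of corrections satisfy

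$$\sum_{s,l}4^lN_{sl}\le128D. \tag{3}$$

The message of the stage is its sequence of positions and signs. Give it the length

$$\ell_{sl}=\log2+\sum_{j\le N_{sl}}\log\big(4G_j(G_j+1)\big).$$

The sum of $1/(4G(G+1))$ over positions $G\ge1$ and two signs is $1/2$. Hence $e^{-\ell_{sl}}$ sums to one over all finite sequences. Given the lists, the messages determine $y$.

**Step 3: the marks.** Mark all items $(i,0)$ at the first stage. At the end of stage $(s,l)$, mark $(i,l)$ if $|\partial_c\Phi(y)|>3t_l$ for one of the two coordinates $c$ of index $i$. Marks are never removed.

At the end of the stage, at most $2n\eta_{sl}$ indices have a wrong coordinate. Every other index $i$ has two properties.

- If $x_{il}(z)\ne0$, then $\overline z_i>4t_l$, so the stage marks $(i,l)$.
- If the stage marks $(i,l)$, then $\overline z_i>2t_l=2^{l-2}$.

In the last sweep there are no exceptional indices, so every nonzero item is eventually marked. Lemma A.1 therefore applies for almost every realization of the lists. We use it with

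$$\beta_{sl}=2^s4^{-l}(\Lambda+l)/\lambda .$$

**Step 4: the cost.** We bound its three parts for a fixed $z$.

*Weights.* By the second property in Step 3,

$$\sum_{\text{marked}}w_{il}^2\lesssim n+\sum_i\ \sum_{l\ge1:\,2^l<4\overline z_i}4^l+n\sum_{s,l}4^l\eta_{sl}\lesssim\sum_i(1+\overline z_i^2). \tag{4}$$

*Lengths.* Whether a $j$th correction occurs is determined by the earlier lists. Given that it does, $G_j$ is geometric with mean at most $1/\eta_{sl}$. Its expected contribution to the length is therefore at most $\log8+2\log(1/\eta_{sl})\lesssim2^s(\Lambda+l)$. Averaging over the lists and using (3),

$$\sum_{s,l}\frac{\mathbb E\ell_{sl}}{\beta_{sl}}\lesssim\lambda\sum_{s,l}4^l\big(2^{-s}+\mathbb EN_{sl}\big)\lesssim\lambda D. \tag{5}$$

*Unmarked items.* We have $|x_{il}|\le4m2^l$. After stage $(s,l)$, the unmarked items of level $l$ thus have sum of squares at most

$$2n\eta_{sl}\cdot16m^24^l\le nm^{-2}2^{-l}4^{-s}.$$

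Items of level at most $l$ vanish unless $\overline z_i<2^{l+1}$, and $\sum_lx_{il}^2\le4\overline z_i^2\underline z_i^2$. Consequently

$$R_{0l}\le nm^{-2}+4\sum_{i:\,\overline z_i<2^{l+1}}\overline z_i^2\underline z_i^2,\qquad R_{sl}\le nm^{-2}4^{1-s}\quad(s\ge1).$$

Since $\sum_l\beta_{sl}\lesssim2^s\Lambda/\lambda$ and $\Lambda\le m^2$, the terms containing $nm^{-2}$ contribute $O(n/\lambda)$ to $\sum\beta_{sl}R_{sl}$.

For the remaining term, let $l_i$ be the least $l\ge1$ with $\overline z_i<2^{l+1}$. Then $4^{-l_i}\overline z_i^2\le4$ and $l_i\le1+\log_2^+\overline z_i$. So

$$\overline z_i^2\underline z_i^2\sum_{l\ge l_i}\beta_{0l}\lesssim\lambda^{-1}\underline z_i^2\big(\Lambda+\log^+\overline z_i\big).$$

When $\underline z_i>0$, we also have

$$\underline z_i^2\log^+\overline z_i\le\underline z_i^2\log m+\underline z_i^2\log(\overline z_i/\underline z_i)\le\Lambda\underline z_i^2+\overline z_i^2 .$$

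Thus

$$\sum_{s,l}\beta_{sl}R_{sl}\lesssim\frac1\lambda\sum_i\big(1+\overline z_i^2+\Lambda\underline z_i^2\big). \tag{6}$$

Average Lemma A.1 over the lists. By Jensen's inequality, it remains true with $\operatorname{cost}_0(z)$ replaced by its mean. Bounds (4), (5) and (6) finish the proof. $\square$

## B. Proofs of the upper bounds

The classes are separable in the supremum norm. Suprema over them are therefore increasing limits of maxima over finite sets, and Proposition A.2 extends to them by monotone convergence.

### B.1. A potential for additive functions

The next lemma uses the hyperbolic cosine potential familiar from Pinelis (1994). A similar bound of entropy by an $L_2$ norm appears in Burstein et al. (2026b).

**Lemma B.1** *For any points $x_1,\dots,x_n$, the set $\{(f(x_i))_{i\le n}:f\in\mathcal B_f\}$ has a potential of size $2M^2C_f^2\log(ep_1/C_f^2)$.*

*Proof.* Write $p=p_1$ and $C=C_f$. Put

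$$T_jy=\sum_iy_iK(x_{ij},\cdot),\qquad \Phi(y)=\log\Big(\frac1p\sum_j\cosh\|T_jy\|_H\Big).$$

This function is smooth and Lipschitz, and $\Phi(0)=0$. The Hessian of $\cosh\|w\|$ has eigenvalues $\cosh\|w\|$ and $\sinh\|w\|/\|w\|$, both at most $\cosh\|w\|$. Since $K(x,x)\le1$, it follows that $\partial_i^2\Phi\le1$.

For $f=\sum_j\mu_jf_j\in\mathcal B_f$, define the probability vector

$$\pi_j=\frac{|\mu_j|}{C}+\frac{1-\|\mu\|_1/C}{p}.$$

Expanding the square and using $\|\mu\|_2\le1$ gives $p\sum_j\pi_j^2\le1+p/C^2$. The reproducing property and two applications of Jensen's inequality give

$$\frac1{MC}\sum_iy_if(x_i)\le\sum_j\pi_j\|T_jy\|_H\le\log\Big(\frac1p\sum_je^{\|T_jy\|_H}\Big)+\sum_j\pi_j\log(p\pi_j)\le\Phi(y)+\log\Big(2+\frac{2p}{C^2}\Big).$$

As $p\ge C^2$, the last logarithm is at most $2\log(ep/C^2)$. Now rescale by $MC$. $\square$

### B.2. Proof of Lemma 3.1

By symmetry assume $B\le A$, and put $\theta=\sqrt{B/A}$. Condition on the sample and set

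$$u_i=\theta f(X_i)/\sigma_f,\qquad v_i=g(Y_i)/\sigma_g .$$

By Lemma B.1, the resulting set has a potential of size $D=2M^2(\theta^2A+B)=4M^2B$. Also $|u_i|\le\theta Ma$ and $|v_i|\le Mb$. So Proposition A.2 applies with $m=M\min(a,b)$. Writing $\Pi_i,\Omega_i$ for the values at the $i$th observation, we have $u_iv_i=\theta\Pi_i$ and

$$1+\overline z_i^2+\Lambda\underline z_i^2\le1+v_i^2+(1+\Lambda)u_i^2\le(1+2\Lambda\theta^2)(1+\Omega_i).$$

Choose $\lambda=\kappa(1+2\Lambda\theta^2)/(\theta t)$ and divide by $\theta n$. For every $t>0$ this gives

$$\mathbb E_\gamma\sup_{f,g}\Big[\frac1n\sum_i\gamma_i\Pi_i-tP_n\Omega\Big]\le t+\frac{4\kappa^2M^2(A+2\Lambda B)}{nt}\lesssim t+\frac\Gamma{nt}. \tag{7}$$

The absolute value in the lemma can be dropped, because $\mathcal B_f=-\mathcal B_f$. We symmetrize with the offset retained, as in Liang et al. (2015). Let $P_n'$ come from an independent sample, and let $\varepsilon_i$ be independent random signs. Then

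$$\begin{aligned}
\mathbb E\sup\big[(P_n-P)\Pi-t(P_n+P)\Omega\big]
&\le\mathbb E\sup\big[(P_n-P_n')\Pi-t(P_n+P_n')\Omega\big]\\
&\le2\,\mathbb E\sup\Big[\frac1n\sum_i\varepsilon_i\Pi_i-tP_n\Omega\Big]\\
&\le2\,\mathbb E\sup\Big[\frac{\sqrt{\pi/2}}n\sum_i\gamma_i\Pi_i-tP_n\Omega\Big].
\end{aligned}$$

The second line holds because $P_n+P_n'$ is unchanged by swapping paired observations. The third is Jensen's inequality with $\gamma_i=\varepsilon_i|\gamma_i|$. Apply (7) with $t\sqrt{2/\pi}$ in place of $t$. $\square$

Taking $Y=X$ and $g=f$ in the lemma gives

$$\mathbb E\sup_{f\in\mathcal B_f}\sigma_f^{-2}\big[|(P_n-P)f^2|-2t(P_n+P)f^2\big]\lesssim t+\frac{\Gamma^+}{nt}, \tag{8}$$

and the same holds for $g$.

### B.3. Proof of Theorem 3.2, parts 1 and 2

Cauchy–Schwarz gives $\mathcal E\le2\sigma_f\sigma_g$. Let $t=\sqrt{\Gamma/n}$, and let $S$ be the supremum in Lemma 3.1, so that $\mathbb ES\lesssim t$. Every pair in $\mathcal F\times\mathcal G$ has $P\Omega\le2$. Let $\hat\Pi,\hat\Omega$ refer to the estimator and $\Pi,\Omega$ to a fixed competitor.

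The penalized maximizer satisfies

$$P\hat\Pi\ge P_n\hat\Pi-tP_n\hat\Omega-2t-S\ge P_n\Pi-tP_n\Omega-2t-S.$$

Hence $\mathbb EP\hat\Pi\ge P\Pi-4t-\mathbb ES$. Taking the supremum over competitors proves part 1.

The empirical maximizer satisfies

$$P\hat\Pi\ge P_n\Pi-t\sup_{\mathcal F\times\mathcal G}P_n\Omega-2t-S.$$

By (8) with parameter $1/4$, we have $\mathbb E\sup_{\mathcal F\times\mathcal G}P_n\Omega\lesssim1+\Gamma^+/n$. This proves part 2 for $n\ge\Gamma^+$. For $n<\Gamma^+$, use $\mathcal E\le2\sigma_f\sigma_g$. Both arguments apply unchanged to subclasses. $\square$

### B.4. Proof of Corollary 3.4

The loss is at most 2, so we may assume $t=\sqrt{\Gamma^+/n}\le1/4$. Let $S$ be the sum of the suprema in Lemma 3.1 and in the two versions of (8). Each is nonnegative, since $0\in\mathcal B_f$ and $0\in\mathcal B_g$. Put $\Delta=8t+2S$, so that $\mathbb E\Delta\lesssim t$. We show that the loss is at most $4\Delta$. This is clear if $\Delta>1$, so assume $\Delta\le1$.

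If one of $Pf^2$ and $P_nf^2$ is at most one, the other is at most $(1+2t+S)/(1-2t)\le1+\Delta$. The same holds for $g$. So any pair that is feasible in the population, or feasible in the sample, has $|(P_n-P)fg|\le6t+S\le\Delta$.

Dividing both members of a population-feasible pair by $\sqrt{1+\Delta}$ makes it feasible in the sample. Since $0\le\rho^*\le1$,

$$P\tilde f\tilde g\ge\frac{\rho^*-\Delta}{1+\Delta}-\Delta\ge\rho^*-3\Delta .$$

The denominator in the corollary lies in $[1,1+\Delta]$, and the ratio lies in $[-1,1]$. The division therefore changes the covariance by at most $\Delta$. $\square$

## C. Proof of the lower bound

All constants in this section are absolute. For integers $r,k\ge1$, give the grid $[r]\times[k]$ its uniform probability measure, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A *pattern* is a function $\omega$ from the grid to $\{0,\pm1\}$ with exactly one nonzero entry in each of the $r$ rows. Thus $\|\omega\|^2=1/k$.

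### C.1. A random dictionary

**Lemma C.1** *Suppose $k\le a^2$ and $rk\le A$. There are random functions $\phi_1,\dots,\phi_{p_1}$ from the grid to $\{\pm1\}$ with the following property. For each pattern $\omega$, one can choose $\mu$, depending on these functions and on $\omega$, so that $F=\sum_j\mu_j\phi_j$ always satisfies*

$$\|\mu\|_1\le C_f,\qquad\|\mu\|_2\le1,\qquad\|F\|\le\sigma_f, \tag{9}$$

*and $\omega(\zeta)\,\mathbb EF(\zeta)\ge c_0\sigma_f\sqrt k$ wherever $\omega(\zeta)\ne0$. Here $0<c_0\le1/\sqrt2$ is an absolute constant.*

*Proof.* Put $s=\lfloor a^2\rfloor$, $q=\lfloor p_1/C_f^2\rfloor$ and $d=\lfloor\sigma_f^2\rfloor$, so that $sqd\le p_1$. Draw $s$ groups of $q$ functions, with all values independent uniform signs. Include each function $d$ times in the dictionary, and fill any remaining places with the constant one.

In each group, select the first function maximizing $|\langle\phi,\omega\rangle|$, and change its sign if the inner product is negative. The selected functions are independent. By symmetry each has mean $\tau\omega$, where

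$$\tau=\frac1r\,\mathbb E\max_{j\le q}|S_j|$$

and the $S_j$ are independent sums of $r$ random signs.

To bound $\tau$, split such a sum into $t\le r$ blocks of size at least $r/(2t)$. By the Paley–Zygmund inequality and symmetry, a sum of $N$ signs is at least $\sqrt{N/2}$ with probability at least $1/24$. Hence $\mathbb P(S_j\ge\sqrt{rt}/2)\ge24^{-t}$. With $t=\min(r,1+\lfloor\log_{24}q\rfloor)$, the maximum reaches this level with probability at least $1-e^{-1/24}$. It follows that

$$\tau^2\gtrsim\min\Big\{1,\frac{\log(ep_1/C_f^2)}r\Big\},\qquad \tau_0^2:=\frac{s\tau^2}k\gtrsim\min\Big\{\frac{a^2}k,\frac A{rk}\Big\}\ge1 .$$

Let $F_0$ be $s^{-1/2}$ times the sum of the selected functions. Put $V=1\vee\|F_0\|$ and $U=\sqrt k\langle F_0,\omega\rangle$. Then $0\le U\le V$ and $\mathbb EU=\tau_0$. Each value of $F_0$ has variance at most one, so $\mathbb EV^2\le2+\tau_0^2$. By Cauchy–Schwarz,

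$$\mathbb E\frac UV\ge\frac{(\mathbb EU)^2}{\mathbb E(UV)}\ge\frac{\tau_0^2}{2+\tau_0^2}\gtrsim1 .$$

Take $F=\sqrt d\,F_0/V$. Spreading the coefficients equally over the copies gives $sd$ nonzero coefficients, each of size $1/(V\sqrt{sd})$. This proves (9).

The signed permutations of the support that fix $\omega$ preserve the law of the random groups, the selection, and $V$. So $\omega(\zeta)\mathbb EF(\zeta)$ is constant on the support. Its value is

$$k\,\mathbb E\langle F,\omega\rangle=\sqrt{kd}\;\mathbb E(U/V)\gtrsim\sigma_f\sqrt k.\qquad\square$$

### C.2. Proof of Theorem 3.2, part 3

By symmetry assume $B\le A$.

**The distributions.** Fix sign-valued dictionaries $(\phi_j)_{j\le p_1}$ and $(\psi_j)_{j\le p_2}$ on the grid, and a pattern $\omega$. Put

$$c_1=c_0^2/4,\qquad\delta=\min\big\{1,\ c_1\sqrt{rk\log(2k)/n}\big\}.$$

Draw $\zeta$ uniformly from the grid. Given $\zeta$, draw two signs $(\varepsilon,\varepsilon')$ with probabilities $(1+\delta\omega(\zeta)\varepsilon\varepsilon')/4$. Using (H), define $X_j,Y_j\in\{x_+,x_-\}$ by

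$$h(X_j)=\varepsilon\phi_j(\zeta),\qquad h(Y_j)=\varepsilon'\psi_j(\zeta).$$

The marginal laws of $X$ and $Y$ do not depend on $\omega$. Each coordinate is uniform on two points, so a centered component of variance one equals $\pm h$ there. The members of $\mathcal F$ are therefore, almost surely, exactly the variables $\varepsilon F(\zeta)$ with $F=\sum_j\mu_j\phi_j$ satisfying (9). Likewise the members of $\mathcal G$ have the form $\varepsilon'G(\zeta)$. We have

$$\operatorname{cov}(f,g)=\delta\langle FG,\omega\rangle,\qquad0\le\mathcal E\le2\delta\sigma_f\sigma_g. \tag{10}$$

**The information bound.** Draw $\omega$ uniformly, independently of the dictionaries. Its rows are independent, each with $2k$ possible values. Reveal to the procedure the dictionaries and all triples $(\zeta_i,\varepsilon_i,\varepsilon_i')$. These determine the sample and the marginal laws.

One triple has Kullback–Leibler divergence at most $\delta^2/k$ from the uniform law, because that is its $\chi^2$ divergence. Let $I_j$ be the mutual information between row $j$ and the triples. Independence of the rows gives

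$$\frac1r\sum_jI_j\le\frac{n\delta^2}{rk}\le c_1^2\log(2k). \tag{11}$$

Let $\hat\omega$ be the posterior mean of $\omega$. By (10), every procedure satisfies

$$\mathbb E\operatorname{cov}(\hat f,\hat g)=\delta\,\mathbb E\langle\hat F\hat G,\hat\omega\rangle\le\delta\big(\mathbb E\|\hat F\hat G\|^2\big)^{1/2}\big(\mathbb E\|\hat\omega\|^2\big)^{1/2}. \tag{12}$$

We now make two choices of the grid and the dictionaries.

**First choice: the term $A$.** Take $k=1$ and $r=\lfloor A\rfloor$. Draw $(\phi_j)$ from Lemma C.1 and set $\psi_j\equiv1$. Every feasible $G$ is then a constant of size at most $\sigma_g$. The constant $\lfloor\sigma_g^2\rfloor^{1/2}\ge c_0\sigma_g$ is feasible, by using $\lfloor\sigma_g^2\rfloor$ equal coefficients. So the expected oracle covariance is at least $c_0^2\delta\sigma_f\sigma_g$.

On the other hand, $\|\hat F\hat G\|\le\sigma_f\sigma_g$. Pinsker's inequality and (11) give

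$$\mathbb E\|\hat\omega\|^2\le\frac2r\sum_jI_j\le2c_1^2 .$$

Hence (12) is at most $\frac12c_0^2\delta\sigma_f\sigma_g$. For this choice, $\delta\gtrsim\min\{1,\sqrt{A/n}\}$.

**Second choice: the term with the logarithm.** Put $m=\min(a,b)$, $k=\lfloor m^2\rfloor$ and $r=\lfloor B/k\rfloor$. Then $r\ge1$ and $B/2\le rk\le B\le A$. Draw both dictionaries independently from Lemma C.1. Use the pattern $\omega$ for $F$ and the pattern $|\omega|$ for $G$. Given $\omega$, the functions $F$ and $G$ are independent, so

$$\mathbb E\big[\langle FG,\omega\rangle\mid\omega\big]=\frac1{rk}\sum_{\zeta:\,\omega(\zeta)\ne0}\omega(\zeta)\,\mathbb E[F(\zeta)\mid\omega]\,\mathbb E[G(\zeta)\mid\omega]\ge c_0^2\sigma_f\sigma_g .$$

The expected oracle covariance is again at least $c_0^2\delta\sigma_f\sigma_g$.

Since $|\hat F|\le C_f$ and $|\hat G|\le C_g$,

$$\|\hat F\hat G\|\le\min(C_f\sigma_g,C_g\sigma_f)=m\sigma_f\sigma_g\le\sqrt{2k}\,\sigma_f\sigma_g .$$

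Let $\pi_j^*$ be the largest posterior probability among the $2k$ values of row $j$. The entries of $\hat\omega$ in that row are at most $\pi_j^*$ in absolute value, and their absolute values sum to at most one. Fano's inequality gives $\mathbb E\pi_j^*\le(I_j+\log2)/\log(2k)$. Together with (11),

$$\mathbb E\|\hat\omega\|^2\le\frac1{rk}\sum_j\mathbb E\pi_j^*\le\frac1k\Big(c_1^2+\frac{\log2}{\log(2k)}\Big).$$

If $\log(2k)\ge c_1^{-2}\log2$, then (12) is at most $2c_1\delta\sigma_f\sigma_g=\frac12c_0^2\delta\sigma_f\sigma_g$. For this choice, $\delta\gtrsim\min\{1,\sqrt{B\log(em)/n}\}$. If instead $\log(2k)<c_1^{-2}\log2$, then $m$ is bounded by an absolute constant. In that case $\Gamma\lesssim A$ and the first choice suffices.

**Conclusion.** One of the two choices has both $\delta\gtrsim\min\{1,\sqrt{\Gamma/n}\}$ and average excess covariance at least $\frac12c_0^2\delta\sigma_f\sigma_g$. Some fixed dictionaries and pattern give at least this expectation. For the corresponding $P$, the upper bound in (10) implies

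$$\mathbb P\big(\mathcal E\ge\tfrac14c_0^2\delta\sigma_f\sigma_g\big)\ge c_0^2/8.\qquad\square$$

### C.3. Proof of Theorem 3.3

The sufficiency statements follow from parts 1 and 2 of Theorem 3.2 and Markov's inequality. For necessity, $\sigma_f\sigma_g\ge1$ gives

$$r_n\ge\min\big\{1,\sigma_f\sigma_g\sqrt{\Gamma/n}\big\}.$$

If $\sigma_f^2\sigma_g^2\Gamma$ is not $o(n)$, then $r_n$ stays bounded away from zero along a subsequence. Part 3 of Theorem 3.2 then rules out uniform persistence. $\square$
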